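\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\ik}{^{(k)}}
\newcommand{\ikt}{^{(k)\top}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Cooperative Estimation Theorem for
Heterogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Wu, Ugrinovskii
and Allg\"ower on estimation from relative measurements. The theorem
concerns heterogeneous linear agents on a fixed directed graph. If certain
coupled linear matrix inequalities (LMIs) are feasible, then the resulting
local estimators converge exponentially in the absence of disturbances and
satisfy an $\mathcal{H}_\infty$ bound. We keep the original Lyapunov function
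and replace the node-by-node calculation with one identity, which is read off
the first block row of the LMIs. The gains and constants are unchanged, and
non-strict LMIs suffice. We also shorten the proof of the accompanying
synchronization theorem and correct one of its constants.
\end{abstract}

\section{INTRODUCTION}

Since the work of \citet{Kalman1960}, feedback design has relied on filters
to supply the states that sensors do not measure. In a network, this task can
be shared among filters that exchange their estimates. Such filters were
developed in a Kalman setting by \citet{OlfatiSaber2005}, and with
$\mathcal{H}_\infty$ guarantees by \citet{Ugrinovskii2011} and
\citet{UgrinovskiiLangbort2011}.

The exchange matters in particular for synchronization. The controllers of
\citet{Wieland2011} synchronize heterogeneous agents, but each agent needs an
estimate of its own state, which its relative measurements may not determine.
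\citet{Wu2015a} addressed this with estimators that cover one agent and its
neighbours each. Their main result, Theorem~1 of that paper, obtains the
gains from coupled LMIs. Its proof expands the derivative of each local
Lyapunov function, regroups it, inserts and subtracts the design terms, and
derives $N$ local inequalities, which are then added. The extension to
physically coupled systems in \citet{Wu2015b} follows the same steps. One
could instead invoke the theory of dissipative interconnections
\citep{Willems1972,Moylan1978,Meissen2014}, but the local inequalities and an
interconnection condition would still have to be checked.

Our contribution is a proof that dispenses with these intermediate
calculations. Apart from block-diagonal terms, each LMI matrix is the
symmetrized coefficient row of the error equation. The sum of the LMI forms
along a trajectory can therefore be written down at once, as an identity. The
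proof consists of the error equation, this identity and an integration, and
it uses no auxiliary theorem.

The simplification lies in the verification, and we claim no new stability
principle. The Lyapunov function and the cancellation along edges are those
of \citet{Wu2015a}, and the cancellation is an instance of the neutral
interconnections of \citet{Willems1972}. Reading an LMI as a quadratic form
in a state and its derivative is also a standard device. A recent use for
networks, combined there with a small-gain theorem, is
\citet[Lemma~1]{Ardelean2026}.

Section~2 fixes the model. Section~3 proves the main theorem and shows that
the edge count in the proof has no slack. Section~4 treats synchronization.
Section~5 gives an example in which the synchronization constant of
\citet{Wu2015a} is too small.

\section{PRELIMINARIES}

We write $\col(\cdot)$ for a stacked vector, $\diag(\cdot)$ for a
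block-diagonal matrix, and $\|x\|_W^2=x^\top Wx$. Inequalities between
symmetric matrices refer to definiteness, and $*$ marks a block determined by
symmetry. Trajectories are locally absolutely continuous, and differential
relations hold almost everywhere.

\subsection{Communication graphs}

The agents $1,\dots,N$ are the vertices of a fixed directed graph without
self-loops. We set $a_{kj}=1$ if there is an edge from $j$ to $k$, and
$a_{kj}=0$ otherwise. The neighbours of $k$ form the set
$\mathcal{N}_k=\{j:a_{kj}=1\}=\{j_1,\dots,j_{p_k}\}$. The out-degree of $j$ is
\begin{equation}\label{eq:degree}
q_j=\sum_{k=1}^N a_{kj},
\end{equation}
and $q_{\max}=\max_j q_j$. Blocks indexed by an empty set are omitted.

\subsection{System model}

Agent $k$ has state $x_k\in\mathbb{R}^{n_k}$ and output
$y_k=C_kx_k\in\mathbb{R}^r$. Its dynamics and measurements are
\begin{equation}\label{eq:agents}
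\dot x_k=A_kx_k+B_ku_k+\widetilde B_k\xi_k,\qquad
z_{kj}=y_j-y_k+\omega\eta_{kj}\quad(j\in\mathcal{N}_k),
\end{equation}
where $\omega>0$ and $\xi_k,\eta_{kj}\in\mathcal{L}_2[0,\infty)$.

Let $x\ik=\col(x_k,x_{j_1},\dots,x_{j_{p_k}})$, and stack $u\ik$ and $\xi\ik$
in the same order. Let $A\ik=\diag(A_k,A_{j_1},\dots,A_{j_{p_k}})$, and form
$B\ik$ and $\widetilde B\ik$ likewise. The vectors $z\ik$ and $\eta\ik$ stack
$z_{kj}$ and $\eta_{kj}$ over $j\in\mathcal{N}_k$. With $C\ik$ defined by
$C\ik x\ik=\col(C_jx_j-C_kx_k)_{j\in\mathcal{N}_k}$, we have
\begin{equation}\label{eq:local}
\dot x\ik=A\ik x\ik+B\ik u\ik+\widetilde B\ik\xi\ik,\qquad
z\ik=C\ik x\ik+\omega\eta\ik .
\end{equation}

\section{COOPERATIVE ESTIMATION DESIGN}

\subsection{The estimation algorithm}

Agent $k$ computes an estimate $\hat x\ik$ of $x\ik$, whose block
$\hat x\ik_j$ estimates $x_j$. The estimator of \citet{Wu2015a} starts from
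$\hat x\ik(0)=0$ and obeys
\begin{equation}\label{eq:estimator}
\begin{aligned}
\dot{\hat x}\ik={}&A\ik\hat x\ik+B\ik u\ik+L\ik\bigl(z\ik-C\ik\hat x\ik\bigr)\\
&+K\ik M\ik\col\bigl(\hat x^{(j)}_j-\hat x\ik_j\bigr)_{j\in\mathcal{N}_k}.
\end{aligned}
\end{equation}
Here $M\ik=\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]$ has $n_k$
zero rows. In the notation of that paper, the block columns of $M\ik$ are the
matrices $M\ik_j$, and $M\ik M\ikt=\sum_j a_{kj}N\ik_j$.

The local error is $e\ik=x\ik-\hat x\ik$, with blocks $e\ik_j$. Fix
$\gamma>0$ and weights $W\ik\ge0$, and put
\[
e=\col(e\ik)_{k=1}^N,\qquad w=\col(\eta\ik,\xi\ik)_{k=1}^N,\qquad
W=\diag(W\ik)_{k=1}^N .
\]

\noindent\textbf{Problem 1:} Find gains $L\ik$, $K\ik$ with the following
properties for all initial states of the agents.
\begin{enumerate}
\item[(i)] If $w=0$, then $e\to0$ exponentially.
\item[(ii)] For every $w\in\mathcal{L}_2[0,\infty)$,
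\begin{equation}\label{eq:hinf}
\int_0^\infty\|e\|_W^2\,dt\le\gamma^2\int_0^\infty\|w\|^2\,dt+I_0,
\end{equation}
where $I_0=\sum_k\|x\ik(0)\|^2_{P\ik}$ for some fixed matrices $P\ik>0$.
\end{enumerate}

\subsection{Filter gains}

Fix positive numbers $\alpha,\pi_1,\dots,\pi_N$. The unknowns are matrices
$F\ik$, $G\ik$ and $P\ik>0$. Let $P\ik_{11}$ be the leading $n_k\times n_k$
block of $P\ik$, and set
\begin{align*}
Y\ik&=P\ik A\ik-G\ik C\ik-F\ik M\ik M\ikt,\\
Q\ik&=Y\ik+Y\ikt+\alpha P\ik+q_k\pi_k\diag\bigl(P\ik_{11},0\bigr),\\
\Xi\ik&=\begin{bmatrix}
Q\ik+W\ik&-\omega G\ik&P\ik\widetilde B\ik&F\ik M\ik\\
{*}&-\gamma^2I&0&0\\
{*}&{*}&-\gamma^2I&0\\
{*}&{*}&{*}&-\diag\bigl(\pi_jP^{(j)}_{11}\bigr)_{j\in\mathcal{N}_k}
\end{bmatrix}.
\end{align*}
Theorem~1 of \citet{Wu2015a} is the following statement under the stronger
hypothesis $\Xi\ik<0$.

\begin{thm}\label{thm:main}
Consider the agents \eqref{eq:agents} and the estimators
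\eqref{eq:estimator}. If $P\ik>0$ and $\Xi\ik\le0$ for all $k$, then
\[
L\ik=(P\ik)^{-1}G\ik,\qquad K\ik=(P\ik)^{-1}F\ik
\]
solve Problem~1, with these matrices $P\ik$ in $I_0$.
\end{thm}

\begin{proof}
Let $v\ik=\col\bigl(e\ik,\eta\ik,\xi\ik,(e^{(j)}_j)_{j\in\mathcal{N}_k}\bigr)$.
Subtract \eqref{eq:estimator} from \eqref{eq:local} and multiply by $P\ik$.
Since $\hat x^{(j)}_j-\hat x\ik_j=e\ik_j-e^{(j)}_j$, this gives
\begin{equation}\label{eq:row}
P\ik\dot e\ik=
\begin{bmatrix}Y\ik&-\omega G\ik&P\ik\widetilde B\ik&F\ik M\ik\end{bmatrix}v\ik .
\end{equation}
This row and its transpose appear in the first block row and column of
$\Xi\ik$, so together they contribute $2e\ikt P\ik\dot e\ik$ to
$v\ikt\Xi\ik v\ik$. The rest of $\Xi\ik$ is block diagonal. Writing
$V=\sum_k\|e\ik\|^2_{P\ik}$ and $s_k=\pi_k\|e\ik_k\|^2_{P\ik_{11}}$, we read
off
\begin{equation}\label{eq:identity}
0\ge\sum_k v\ikt\Xi\ik v\ik
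=\dot V+\alpha V+\|e\|_W^2-\gamma^2\|w\|^2
+\underbrace{\sum_k q_ks_k-\sum_{k,j}a_{kj}s_j}_{=\,0\text{ by }\eqref{eq:degree}} .
\end{equation}
If $w=0$, then $V(t)\exp(\alpha t)$ is nonincreasing, which gives (i). For
(ii), integrate \eqref{eq:identity} over $[0,T]$, use $V\ge0$ and $V(0)=I_0$,
and let $T\to\infty$.
\end{proof}

\begin{Remark}
The proof does not use the special form of the matrices $\pi_jP^{(j)}_{11}$.
One may assign any symmetric matrix $Z_{kj}$ to the edge from $j$ to $k$, and
replace $\pi_jP^{(j)}_{11}$ in the last block of $\Xi\ik$ by $Z_{kj}$ and
$q_k\pi_kP\ik_{11}$ in $Q\ik$ by $\sum_i a_{ik}Z_{ik}$. Each edge still enters
\eqref{eq:identity} once with each sign.
\end{Remark}

\subsection{Detectability and the edge count}

The only fact about the graph used above is \eqref{eq:degree}. The next
statement, which is not needed for Theorem~\ref{thm:main}, shows that this
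count has no slack. With a smaller coefficient, the LMIs would accept an
undetectable network.

\begin{prop}
For every $\rho\in[0,1)$, Theorem~\ref{thm:main} becomes false if $q_k$ is
replaced by $\rho q_k$ in $Q\ik$, even for strict LMIs.
\end{prop}

\begin{proof}
Take two scalar agents that are neighbours of each other, with $A_k=0$,
$u_k=0$ and $\widetilde B_k=C_k=\omega=1$. For $w=0$ and $x_1=x_2\equiv1$, all
measurements and estimates vanish, whatever the gains. Hence Problem~1 has no
solution.

Choose $P\ik=F\ik=I_2$, $G\ik=\col(-1,0)$, $\pi_k=1$ and $W\ik=\alpha I_2$. At
$e\ik=\col(a,b)$, $e^{(j)}_j=c$ and zero disturbances, the modified LMI has
the quadratic form
\[
-(1-\rho)a^2-(a-b)^2-(b-c)^2+2\alpha(a^2+b^2).
\]
This is negative definite for small $\alpha>0$. By a Schur complement, the
whole matrix is then negative definite for large $\gamma$.
\end{proof}

\section{SYNCHRONIZATION FROM RELATIVE MEASUREMENTS}

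\citet{Wu2015a} feed the estimates into the controller of
\citet{Wieland2011},
\begin{equation}\label{eq:controller}
\dot\zeta_k=S\zeta_k+\delta_k,\qquad
u_k=\Lambda_k\zeta_k+H_k\bigl(\hat x\ik_k-\Pi_k\zeta_k\bigr),
\end{equation}
where $\delta_k=\sum_j a_{kj}(\zeta_j-\zeta_k)$ and the matrices satisfy the
Francis equations
\begin{equation}\label{eq:francis}
A_k\Pi_k+B_k\Lambda_k=\Pi_kS,\qquad C_k\Pi_k=\Gamma .
\end{equation}
Let $\epsilon_k=x_k-\Pi_k\zeta_k$, and fix weights $R_k>0$.

\medskip
\noindent\textbf{Problem 2:} Find gains $H_k$ with the following properties.
\begin{enumerate}
\item[(i)] If $w=0$, then $y_j-y_k\to0$ for all $j,k$.
\item[(ii)] For some fixed $X_k>0$ and $\kappa,\theta,\mu>0$, every trajectory
satisfies
\begin{equation}\label{eq:sync}
\begin{aligned}
\sum_k\int_0^\infty\|\epsilon_k\|^2_{R_k}\,dt\le{}&
\sum_k\int_0^\infty\bigl(\kappa^2\|\xi_k\|^2+\theta^2\|\eta\ik\|^2
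+\mu^2\|\delta_k\|^2\bigr)\,dt\\
&+I_0+\sum_k\|\epsilon_k(0)\|^2_{X_k}.
\end{aligned}
\end{equation}
\end{enumerate}

Here too, one identity replaces a chain of estimates. It is the classical
completion of squares of $\mathcal{H}_\infty$ control, as used by
\citet{Doyle1989}.

\begin{thm}\label{thm:sync}
Suppose that the graph has a directed spanning tree and that the following
conditions hold.
\begin{enumerate}
\item Equations \eqref{eq:francis} hold, and all eigenvalues of $S$ lie on the
imaginary axis.
\item For some $\lambda,\mu>0$ and every $k$, a matrix $X_k>0$ solves
\begin{equation}\label{eq:riccati}
X_kA_k+A_k^\top X_k+R_k
-X_k\bigl(\lambda^{-2}B_kB_k^\top-\mu^{-2}D_kD_k^\top\bigr)X_k=0,
\end{equation}
where $D_k=\begin{bmatrix}\widetilde B_k&-\Pi_k\end{bmatrix}$.
\item The estimators solve Problem~1 for
$W\ik=\diag(\lambda^{-2}X_kB_kB_k^\top X_k,0)$.
\end{enumerate}
Then $H_k=-\lambda^{-2}B_k^\top X_k$ solves Problem~2 with $\theta=\gamma$ and
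$\kappa^2=\mu^2+(1+q_{\max})\gamma^2$.
\end{thm}

\begin{proof}
Put $d_k=\col(\xi_k,\delta_k)$ and $\tilde u_k=H_k(\epsilon_k-e\ik_k)$. By
\eqref{eq:controller} and \eqref{eq:francis},
$\dot\epsilon_k=A_k\epsilon_k+B_k\tilde u_k+D_kd_k$. Using \eqref{eq:riccati}
and $X_kB_k=-\lambda^2H_k^\top$, we obtain
\begin{align*}
\frac{d}{dt}\|\epsilon_k\|^2_{X_k}+\|\epsilon_k\|^2_{R_k}
={}&\lambda^2\|H_k\epsilon_k-\tilde u_k\|^2-\lambda^2\|\tilde u_k\|^2\\
&+\mu^2\|d_k\|^2-\|\mu d_k-\mu^{-1}D_k^\top X_k\epsilon_k\|^2\\
\le{}&\|e\ik\|^2_{W\ik}+\mu^2\|d_k\|^2,
\end{align*}
because $H_k\epsilon_k-\tilde u_k=H_ke\ik_k$. Sum over $k$, integrate, and
apply \eqref{eq:hinf}. Since
\begin{equation}\label{eq:count}
\sum_k\|\xi\ik\|^2=\sum_k(1+q_k)\|\xi_k\|^2,
\end{equation}
property (ii) follows.

For (i), we first recall the argument of \citet{Scardovi2009}. The stacked
controller state is $\zeta(t)=(\exp(-\Delta t)\otimes\exp(St))\zeta(0)$, where
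$\Delta=\diag(p_k)-[a_{kj}]$ is the graph Laplacian. For a graph with a
directed spanning tree, zero is a simple eigenvalue of $\Delta$, with
eigenvector $\col(1,\dots,1)$, and all other eigenvalues have positive real
part \citep{Ren2005}. Thus the differences between rows of $\exp(-\Delta t)$
decay exponentially. As $\exp(St)$ grows at most polynomially, all
$\zeta_j-\zeta_k$ decay exponentially too.

If $w=0$, the bound $\|e\ik\|^2_{W\ik}+\mu^2\|d_k\|^2$ therefore decays
exponentially. Since $R_k\ge cX_k$ for some $c>0$, the differential inequality
above gives $\epsilon_k\to0$. Hence
$y_j-y_k=C_j\epsilon_j-C_k\epsilon_k+\Gamma(\zeta_j-\zeta_k)\to0$.
\end{proof}

\begin{Remark}
\citet{Wu2015a} also assume that $(S,\Gamma)$ is observable and that
$A_k+B_kH_k$ is Hurwitz. Neither assumption was used here. Their proof ends
with the value $\kappa^2=\mu^2+q_{\max}\gamma^2$, which is smaller than ours.
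That value omits the copy of $\xi_k$ contained in $\xi\ik$ itself, see
\eqref{eq:count}, and the next section shows that it can fail.
Theorem~\ref{thm:main} is not affected.
\end{Remark}

\section{EXAMPLE}

Take two scalar agents that are neighbours of each other, so that
$q_{\max}=1$. Let $A_k=-1$ and $B_k=\widetilde B_k=C_k=\omega=1$. Equations
\eqref{eq:francis} hold with $S=0$ and $\Gamma=\Pi_k=\Lambda_k=1$. For $h>2$,
equation \eqref{eq:riccati} holds with
\[
\mu=X_k=1,\qquad R_k=\lambda^{-2}=h .
\]
The pair $(S,\Gamma)$ is observable, $A_k+B_kH_k=-1-h$ is negative, and
$W\ik=\diag(h,0)$.

With $L\ik=0$ and $K\ik=0$, the errors obey $\dot e\ik_j=-e\ik_j+\xi_j$, so
$\frac{d}{dt}(e\ik_k)^2+(e\ik_k)^2\le\xi_k^2$. By \eqref{eq:count}, these
gains solve Problem~1 with $\gamma^2=h/2$ and $P\ik=hI_2$. All hypotheses of
the original synchronization theorem are thus satisfied.

Now start all states at zero, let the measurement disturbances vanish, and let
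$\xi_1=\xi_2$ be the indicator function of $[0,T]$. For any estimator gains,
the closed-loop solution has $x_1=x_2$ and zero measurements, estimates and
controls. On $[0,T]$ we have $\epsilon_k=1-\exp(-t)$, so \eqref{eq:sync}
requires $2h(T-2)\le2\kappa^2T$. Letting $T\to\infty$ gives
\[
\kappa^2\ge h>1+h/2=\mu^2+q_{\max}\gamma^2 .
\]
Theorem~\ref{thm:sync} gives $\kappa^2=1+h$, whose ratio to this lower bound
tends to one as $h\to\infty$.

\section{CONCLUSION}

The LMIs of \citet{Wu2015a} contain the error equation in their first block
row. Once this is observed, their sum along a trajectory is the identity
\eqref{eq:identity}, which yields both exponential convergence and the
$\mathcal{H}_\infty$ bound with the original constants. Under the graph,
Francis and Riccati conditions of Theorem~\ref{thm:sync}, a second identity
yields the synchronization bound, with $1+q_{\max}$ in place of $q_{\max}$.

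\begin{thebibliography}{99}

\bibitem[Ardelean et~al.(2026)]{Ardelean2026}
A.~Ardelean, G.~Casadei and P.~Frasca (2026).
Scalable practical synchronization of heterogeneous linear systems.
arXiv:2611.12423.

\bibitem[Doyle et~al.(1989)]{Doyle1989}
J.~C. Doyle, K.~Glover, P.~P. Khargonekar and B.~A. Francis (1989).
State-space solutions to standard $\mathcal{H}_2$ and $\mathcal{H}_\infty$
control problems. \emph{IEEE Trans. Automat. Control}, 34(8), 831--847.

\bibitem[Kalman(1960)]{Kalman1960}
R.~E. Kalman (1960).
A new approach to linear filtering and prediction problems.
\emph{J. Basic Engineering}, 82, 35--45.

\bibitem[Meissen et~al.(2014)]{Meissen2014}
C.~Meissen, L.~Lessard, M.~Arcak and A.~Packard (2014).
Compositional performance certification of interconnected systems using ADMM.
arXiv:1410.2006.

\bibitem[Moylan and Hill(1978)]{Moylan1978}
P.~J. Moylan and D.~J. Hill (1978).
Stability criteria for large-scale systems.
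\emph{IEEE Trans. Automat. Control}, 23(2), 143--149.

\bibitem[Olfati-Saber(2005)]{OlfatiSaber2005}
R.~Olfati-Saber (2005).
Distributed Kalman filter with embedded consensus filters.
\emph{Proc. 44th IEEE Conf. Decision and Control}, 8179--8184.

\bibitem[Ren and Beard(2005)]{Ren2005}
W.~Ren and R.~W. Beard (2005).
Consensus seeking in multiagent systems under dynamically changing
interaction topologies. \emph{IEEE Trans. Automat. Control}, 50(5), 655--661.

\bibitem[Scardovi and Sepulchre(2009)]{Scardovi2009}
L.~Scardovi and R.~Sepulchre (2009).
Synchronization in networks of identical linear systems.
\emph{Automatica}, 45(11), 2557--2562.

\bibitem[Ugrinovskii(2011)]{Ugrinovskii2011}
V.~Ugrinovskii (2011).
Distributed robust filtering with $H_\infty$ consensus of estimates.
\emph{Automatica}, 47(1), 1--13.

\bibitem[Ugrinovskii and Langbort(2011)]{UgrinovskiiLangbort2011}
V.~Ugrinovskii and C.~Langbort (2011).
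Distributed $H_\infty$ consensus-based estimation of uncertain systems via
dissipativity theory. \emph{IET Control Theory Appl.}, 5(12), 1458--1469.

\bibitem[Wieland et~al.(2011)]{Wieland2011}
P.~Wieland, R.~Sepulchre and F.~Allg\"ower (2011).
An internal model principle is necessary and sufficient for linear output
synchronization. \emph{Automatica}, 47(5), 1068--1074.

\bibitem[Willems(1972)]{Willems1972}
J.~C. Willems (1972).
Dissipative dynamical systems, Parts I and II.
\emph{Arch. Rational Mech. Anal.}, 45, 321--393.

\bibitem[Wu et~al.(2015a)]{Wu2015a}
J.~Wu, V.~Ugrinovskii and F.~Allg\"ower (2015a).
Cooperative estimation for synchronization of heterogeneous multi-agent
systems using relative information. arXiv:1512.02075. Extended version of a
paper in \emph{Proc. 19th IFAC World Congress}, 2014.

\bibitem[Wu et~al.(2015b)]{Wu2015b}
J.~Wu, V.~Ugrinovskii and F.~Allg\"ower (2015b).
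Cooperative $\mathcal{H}_\infty$-estimation for large-scale interconnected
linear systems. arXiv:1507.00403.

\end{thebibliography}
\end{document}
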